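# Learning Callback Typestates at the Cost of Their Irreversible Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A callback typestate describes which callins a class accepts and which callbacks it delivers. Radhakrishna et al. showed that deterministic typestates with observable quiescence can be learned from membership queries alone, given a bound $B$ on the length of the words that tell states apart. With $n$ states and $k$ inputs, their equivalence test costs about $nk^{B+1}$ queries.

Under the same assumptions, we replace this term by the number $X$ of short tests that either begin a run or leave a strongly connected component. Our randomized learner errs with probability at most $\delta$ and makes $O(X+kn^2+n^3+n^2\log(k^B/\delta))$ queries in expectation. The queries may be long. The number $X$ is at most $(nk+1)k^B$ and can be exponentially smaller.

The learner also handles general Mealy machines. For fixed $B$ and $\delta$, and up to the additive terms, its cost on every target is within a factor $O(h)$ of that of any learner that is correct on this larger class. Here $h$ is the largest number of components that a run visits. We prove that a factor $\Omega(h)$ is unavoidable.

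## 1 Introduction

Clients of an event-driven framework must follow a protocol of callins and callbacks. Radhakrishna et al. [9] model this protocol as a *callback typestate* and infer it by testing. Each test, or membership query, starts from a freshly initialized object. Our goal is to determine how many such queries a given typestate requires.

**Distinguisher bounds.** A typestate has *distinguisher bound* $B$ if any two of its states respond differently to some word of length at most $B$. Let it have $n$ states and $k$ inputs, namely the callins and an input that waits for a callback. The method of [9] learns it with $O(kn^3+nk^{B+1})$ queries. The main theorem there is printed with exponent $B$, but its equivalence oracle has exponent $B+1$, and Section 5.2 shows that $B+1$ is necessary.

The worst-case order $nk^{B+1}$ cannot be lowered for Mealy machines (Section 5.3). Further progress must therefore depend on the target. One known saving is to stop a test at its first error [5, 7]. This still leaves a query for every remaining test.

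**Approach.** A test that can be undone should not need its own query, since many such tests can be run in succession. The difficulty is that the learner does not know which tests can be undone. A state may imitate another on all short words but one, and so make a reversible test look irreversible.

We append a weighted random tail to tests that appear irreversible. The queries wasted on an imitating state can then be charged to tests that really are irreversible. The pairs of states involved form a forest, which keeps the total charge linear.

**Results.** Let $X$ count the tests of depth $B$ at the start of a run, together with the tests of depth $B+1$ that leave a strongly connected component (Section 3.2). Given only $B$ and an error probability $\delta$, our learner makes
$$O\big(X+kn^2+n^3+n^2\log(k^B/\delta)\big)$$
queries in expectation (Theorem 8). Its expected running time is polynomial in $n$, $k^B$ and $1/\delta$. If a bound on the number of states is also given, the error probability can be made zero, with a larger additive term and exponentially long queries (Theorem 9). As in [9], we count queries. We claim no saving in the number of input symbols.

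**Contributions.**

- (a) We replace $nk^{B+1}$ by $X$, with no assumption on the connectivity of the target.
- (b) On every target, every learner with error at most $1/4$ needs $\Omega(X/(B^2h))$ queries, where $h$ is the largest number of components on a run. This holds for learners that must allow callins to return values (Theorem 10). Without return values, we prove a bound in terms of the tests that end in an error (Theorem 12).
- (c) For general Mealy machines and fixed $B$, the resulting competitive ratio $O(h)$ is optimal (Theorem 13).

## 2 Illustrative Example

Consider a service with busy states $b_0,\dots,b_B$ and ready states $r_0,\dots,r_B$. It starts in $b_0$. Callbacks move it around the cycle
$$b_0\to\dots\to b_B\to r_0\to\dots\to r_B\to b_0 .$$
Each busy state delivers its own callback and refuses all callins. The ready states implement an idle timer. They deliver `tick`, except that $r_B$ delivers `expired`. In a ready state, every callin is accepted and leads to $r_0$.

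The least distinguisher bound is $B$, because it takes $B$ waits to separate $r_0$ from $r_1$. None of the $k^{B+1}$ words of length $B+1$ causes an error from $r_0$. A learner that tries them separately makes exponentially many queries, even if it prunes at errors.

Here, however, a test is irreversible only if it ends with a refusal in a busy state. For each $j\le B$, exactly one path of $j$ steps enters a given busy state. Hence $X=O(kB^2)$. For constant $\delta$, our learner makes $O(kB^2+B^3\log k)$ queries in expectation.

## 3 The Callback Typestate Learning Problem

### 3.1 Definitions and Problem Statement

**Machines.** Fix an input alphabet $\Sigma$ of size $k\ge2$. A *machine* has a finite state set $Q$ and an initial state $q_0$. Each state $q$ and input $a$ determine an output $\mathrm{out}(q,a)$ and a successor $q\cdot a$. Both notations extend to words. Outputs come from an infinite set with two reserved elements:

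- $\mathsf{err}$ is produced exactly when the successor is a special state $\bot\notin Q$, which answers $\mathsf{err}$ forever.
- $\mathsf{quiet}$ can be produced only on a designated input $\mathsf{wait}$, and it leaves the state unchanged.

All other steps are *moves*. A machine is *plain* if it uses neither reserved output. Plain machines are ordinary Mealy machines.

**Typestates.** The synchronous closure of [9] represents a deterministic interface with observable quiescence as a machine. Each callin outputs either a fixed acknowledgement or $\mathsf{err}$, and $\mathsf{wait}$ outputs either a callback or $\mathsf{quiet}$. We call machines of this form *typestates*.

**Problem statement.** For $B\ge1$, let $\mathcal M_B$ be the class of machines in which all states of $Q$ are reachable and any two of them differ on a word of length at most $B$. The target is a machine $M\in\mathcal M_B$ with $n=|Q|$. The learner knows $\Sigma$ and $B$, but not $n$.

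A *membership query* $u\in\Sigma^*$ returns $\mathrm{out}(q_0,u)$. For typestates, this is the oracle for the synchronous closure used in [9]. A learner is *$\delta$-correct* on a class if, for each member, it returns an equivalent machine with probability at least $1-\delta$.

### 3.2 Critical Windows

Let $W_\ell(q)$ be the set of words $x$ with $1\le|x|\le\ell$ such that, when $x$ is read from $q$:

- every step before the last is a move, and
- either $|x|=\ell$ or the last step is not a move.

We call these words *windows*. No window in $W_\ell(q)$ is a prefix of another, so $|W_\ell(q)|\le k^\ell$.

**Lemma 1.** *If a state $p$ of any machine agrees with $q$ on $W_\ell(q)$, then it agrees with $q$ on all words of length at most $\ell$.*

*Proof.* Take a shortest word on which they differ. No step before the last outputs $\mathsf{err}$, since no difference could follow. None outputs $\mathsf{quiet}$, since that step could be deleted. So if the word has length at most $\ell$, it is a prefix of a window. ∎

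Write $[q]$ for the strongly connected component of $q$, with $[\bot]=\{\bot\}$. A word $x$ is *irreversible* at $q$ if $q\cdot x\notin[q]$. Let $I(q)$ be the number of irreversible windows in $W_{B+1}(q)$. The set $W_B(q)$ also has at most $I(q)$ irreversible windows, since they are prefixes of distinct irreversible windows in $W_{B+1}(q)$.

The *critical* windows are the *initial* windows $W_B(q_0)$ and the pairs $(q,x)$ with $x\in W_{B+1}(q)$ irreversible at $q$. Their number is
$$X=X(M)=|W_B(q_0)|+\sum_{q\in Q}I(q)\ \le\ (nk+1)k^B .$$

**Example.** Suppose that $e$ transitions leave their component, and that each state has at most $k$ incoming transitions from its own component. Classifying windows by their first leaving step gives $X\le(1+(B+1)e)k^B$, whatever the number of states.

## 4 Learning from Critical Windows

We first describe hypotheses and how their states are certified (Sections 4.1–4.3). We then give the algorithm (Section 4.4) and bound its cost (Sections 4.5 and 4.6). Fix $\delta\in(0,1/2]$. All answers are cached.

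### 4.1 Hypotheses and Conflicts

A word $u$ is *live* if $\langle u\rangle:=q_0\cdot u$ is not $\bot$. The learner keeps a set $E$ of *experiments*, initially empty. The *row* of a state is its list of outputs on $E$. For live $u$, the row of $\langle u\rangle$ is written $\mathrm{row}(u)$ and costs $|E|$ queries. A word is added to $E$ only if it separates two states with equal rows. Hence $|E|\le n-1$.

The learner also keeps a list $S$ of live words, initially $(\epsilon)$. Some words of $S$ will be *certified*, and these will have pairwise distinct rows.

**The hypothesis.** The states of the hypothesis $H$ are the rows of the words in $S$. Its initial state is $\mathrm{row}(\epsilon)$. If a certified word has row $y$, we call $y$ certified and let $\mathrm{rep}(y)$ be that word. Otherwise $\mathrm{rep}(y)$ is the earliest word of $S$ with row $y$.

The output of $H$ at $y$ on input $a$ is the last output of $\mathrm{rep}(y)a$. Unless it is $\mathsf{err}$, the successor is $\mathrm{row}(\mathrm{rep}(y)a)$. If this row is new, $\mathrm{rep}(y)a$ is appended to $S$. Thus $H$ is a machine with at most $n$ states, some possibly unreachable. Including $\epsilon$, at most $n$ words enter $S$ in this way. At most $n$ enter by certification, so $|S|\le2n$.

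**Conflicts.** Let $u$ be live, and let $y=\mathrm{row}(u)$ be a state of $H$. The pair $(u,x)$ is a *mismatch* if $\mathrm{out}(\langle u\rangle,x)\ne\mathrm{out}(y,x)$. It is a *conflict* if it is a mismatch, or if $ux$ is live and $\mathrm{row}(ux)\ne y\cdot x$. The next lemma combines Angluin's consistency step [1] with the binary search of Rivest and Schapire [10].

**Lemma 2.** *From a conflict $(u,x)$, one can find a word that separates two states with equal rows, using $O(n\log(|x|+2))$ queries. The word has the form $a$ or $ae$, with $a\in\Sigma$ and $e\in E$.*

*Proof.* Suppose first that there is a mismatch, and let $x'a$ be the shortest prefix of $x$ that shows it. If $\mathrm{row}(ux')=y\cdot x'$, then $a$ separates $\langle ux'\rangle$ from $\langle\mathrm{rep}(y\cdot x')\rangle$. Otherwise replace $x$ by $x'$.

Now $H$ predicts the outputs on $x$ correctly. It predicts the row correctly before $x$ and incorrectly after $x$. Binary search finds a prefix $x'a$ such that, with $z=y\cdot x'$,
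$$\mathrm{row}(ux')=z,\qquad \mathrm{row}(ux'a)\ne z\cdot a=\mathrm{row}(\mathrm{rep}(z)a).$$
So for some $e\in E$, the word $ae$ separates $\langle ux'\rangle$ from $\langle\mathrm{rep}(z)\rangle$. ∎

To *refine* a conflict is to add this word to $E$.

### 4.2 Certified States

To *certify* a word $v$ with an uncertified row $y$, the learner appends $v$ to $S$ and stores a *table*. The table lists the outputs of $H$ from $y$ on all words of length at most $B+1$. It is *right* if these are the outputs of $\langle v\rangle$.

Let $K$ be the set of states of $H$ from which every reachable state other than $\bot$ is certified.

**Lemma 3.** *Suppose that all tables are right and that $H$ agrees with them. Then $\varphi(y)=\langle\mathrm{rep}(y)\rangle$ maps $K$ injectively into $Q$ and preserves outputs and transitions.*

*Proof.* Distinct rows give distinct states. For $y\in K$, the states $y$ and $\varphi(y)$ agree on all words of length at most $B+1$. Suppose $y\cdot a\ne\bot$. Then both $\varphi(y)\cdot a$ and $\varphi(y\cdot a)$ agree with $y\cdot a$ on all words of length at most $B$. They are equal because $M\in\mathcal M_B$. ∎

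In this situation we identify $K$ with its image. Then $K\cup\{\bot\}$ is closed under the transitions of $M$, and the states of $K$ have distinct, certified rows.

**Choosing the next state.** Suppose $H$ has a state outside $K$. Choose a component $C$ of $H$ outside $K\cup\{\bot\}$ from which no other such component is reachable. Every transition that leaves $C$ enters $K\cup\{\bot\}$. Hence $C$ contains an uncertified state $y$, since otherwise $C\subseteq K$. Split the windows of $y$ in $H$ as follows:
$$\mathit{In}=\{x\in W_{B+1}(y): y\cdot x\in C\},\qquad \mathit{Out}=W_{B+1}(y)\setminus\mathit{In}.$$

### 4.3 Testing Reversible Windows in One Query

The *loop test* looks for a word with row $y$ that has no mismatch on $\mathit{In}$. It follows the idea of Hennie's locating sequences [3], with the random concatenation of tests used by Yannakakis and Lee [15].

If $\mathit{In}$ is empty, the test returns $\mathrm{rep}(y)$. Otherwise, extend each $x\in\mathit{In}$ to a *loop* by appending a shortest word that returns to $y$ in $H$. Draw $L$ loops $z_1,\dots,z_L$ by choosing their windows independently and uniformly. Query $\mathrm{rep}(y)z_1\cdots z_L$, and refine if there is a mismatch.

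If there is none, draw $j$ uniformly from $\{0,\dots,L-1\}$ and put $v=\mathrm{rep}(y)z_1\cdots z_j$. If $\mathrm{row}(v)\ne y$, refine this conflict. Otherwise return $v$.

**Lemma 4.** *With probability at most $k^{B+1}/L$, the loop test returns a word that has a mismatch on $\mathit{In}$.*

*Proof.* Call $i\in\{0,\dots,L-1\}$ *bad* if the first $i$ loops show no mismatch but lead to a state that disagrees with $y$ on $\mathit{In}$. Given that $i$ is bad, loop $i+1$ contains the first mismatch with probability at least $1/|\mathit{In}|$. There is at most one first mismatch, so the expected number of bad indices is at most $|\mathit{In}|\le k^{B+1}$. The index $j$ is uniform and independent of the loops. ∎

### 4.4 The Algorithm

A word of $\mathit{Out}$ is irreversible in $H$, but perhaps not in $M$. Probes are designed to reveal this.

**Probes.** Let $\mathrm{row}(v)=y$ and $x\in\mathit{Out}$. To *probe* $(v,x)$, the learner queries $vx$ followed by a random *tail*. Suppose this is the $t$-th probe of the execution, and put $\omega=\lceil t^{1/3}\rceil$. The tail is generated in $H$, starting from $p=y\cdot x$. While $p\ne\bot$, draw one of the following items, with probability proportional to its weight:

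- *stop*, with weight $1$;
- each word of $W_B(p)$, with weight $1$;
- each word of $E$, with weight $\omega$.

If *stop* is drawn, the tail ends. If a word $w$ is drawn, it is appended as a *piece*, and $p$ becomes $p\cdot w$.

A mismatch within $x$ is refined. Suppose instead that the first mismatch lies in a piece $w$. Let $z$ be the part of the tail before this piece, and let $p=y\cdot xz$.

- If $\mathrm{row}(vxz)\ne p$, refine $(v,xz)$.
- Otherwise query $\mathrm{rep}(p)w$. If $w$ separates $\langle vxz\rangle$ from $\langle\mathrm{rep}(p)\rangle$, add $w$ to $E$. If it does not, refine the mismatch $(\mathrm{rep}(p),w)$.

The learner also keeps a *pool* $P$ of words whose certification failed. It is initially empty.

> **Algorithm 1.** Perform rounds $r=1,2,\dots$ as follows. A round ends as soon as a word is added to $E$.
>
> 1. Build $H$. If $H$ disagrees on a word $x$ with the table of a certified word $v$, query $vx$. Refine if this is a mismatch, and abort otherwise.
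> 2. If $K$ contains all states of $H$, query every word of $W_B(\mathrm{row}(\epsilon))$. Refine at a mismatch. If there is none, return $H$.
> 3. Choose $y$, $\mathit{In}$ and $\mathit{Out}$ as in Section 4.2.
> 4. Go through all $u\in P$ with row $y$ and all $x\in\mathit{Out}$. If $(u,x)$ has not been probed before, probe it. Otherwise compare its cached outputs on $x$ with $H$, and refine at a mismatch.
> 5. Obtain $v$ from the loop test with $L=\lceil r(r+1)k^{2B+2}/\delta\rceil$.
> 6. Draw uniformly from $\mathit{Out}\cup\{\mathit{go}\}$. If a word $x$ is drawn, probe $(v,x)$ and repeat this step.
> 7. *Sweep* $v$: query $vx$ for every $x\in\mathit{Out}$, without tails. At a mismatch, add $v$ to $P$ and refine. If there is none, certify $v$.

Every round but the last adds an experiment or certifies a word. So there are at most $2n$ rounds. Call a round *clean* if all tables stored before it are right.

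**Lemma 5.** *With probability at least $1-\delta k^{-(B+1)}$, all rounds are clean. In that case the algorithm almost surely returns a machine equivalent to $M$.*

*Proof.* A certified word has passed its sweep. By Lemma 1, its table can be wrong only if it has a mismatch on $\mathit{In}$. Summing Lemma 4 over the rounds gives the probability bound.

Each round ends almost surely, and a clean round does not abort. When Step 2 returns, Lemma 1 and the distinguisher bound give $q_0=\varphi(\mathrm{row}(\epsilon))$. Lemma 3 then gives equivalence. ∎

**Lemma 6.** *The words of $P$ reach distinct states. For each $s\in Q$, at most two sweeps have $\langle v\rangle=s$.*

*Proof.* If a sweep at $s$ succeeds, the row of $s$ is certified from then on, and $s$ is never swept again. If it fails, a word reaching $s$ enters $P$. Before any later sweep at $s$, Step 4 has checked that word on all of the current set $\mathit{Out}$. That sweep therefore succeeds. ∎

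### 4.5 Counting the Probes

We use the following fact, which follows by summing conditional probabilities.

> (★) Consider a sequence of random draws. Suppose that at each draw, given the past, an event $A$ is at most $c$ times as likely as an event $A'$, where the *price* $c$ is determined by the past. Then the expected number of occurrences of $A$ is at most the expected sum of the prices at the occurrences of $A'$.

**Lemma 7.** *The number $T$ of probes satisfies $\mathbb E[T]\le 9X+O(n^3)$.*

*Proof.* Step 4 makes at most $2nk^{B+1}$ probes in total. In each round, the number made by Step 6 is dominated by a geometric variable of mean $k^{B+1}$. So $\mathbb E[T]$ is finite. By Lemma 5, rounds that are not clean contribute $O(n)$ to it.

We set these rounds aside, together with the first $n^3$ probes. Each remaining probe $(v,x)$ has $\omega\ge n$ and is of one of three kinds:

- *failing*, if $(v,x)$ is a mismatch;
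- *direct*, if it is not failing and $x$ is irreversible at $\langle v\rangle$;
- *misled*, otherwise.

There are fewer than $n$ failing probes, because each adds an experiment.

**Direct probes.** For a direct probe, $(\langle v\rangle,x)$ is a critical window. By Lemma 6, Step 4 makes at most $X$ direct probes. In Step 6, a direct probe is at most $I(\langle v\rangle)$ times as likely as *go*. By (★) and Lemma 6, Step 6 makes at most $2X$ direct probes in expectation.

**Misled probes.** At each draw of the tail, let $s$ be the true state and $p$ the state predicted by $H$. At the first draw of a misled probe, $p\in K$ and $s\in[\langle v\rangle]$. The state $\langle v\rangle$ has an uncertified row, so it is not in $K$. Since $K\cup\{\bot\}$ is closed, $s\notin K$. Thus $[s]\ne[p]$.

Call this first draw *active*. An active draw has three possible outcomes.

- It *hits* if it yields a piece on which $s$ and $p$ have different outputs.
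- It *escapes* if it yields *stop*, or a piece $w$ with equal outputs and $[s\cdot w]=[p\cdot w]$.
- Otherwise the next draw is active. Neither new state is $\bot$, and they lie in different components.

Each misled probe has exactly one hit or escape. Each hit adds an experiment, so there are fewer than $n$ hits. We bound the escapes using (★).

Let $D(s,p)$ be the number of words in $W_B(p)$ that cause an escape. Such a word has equal outputs from $s$ and $p$, so it also belongs to $W_B(s)$. It is irreversible at $s$ or at $p$, because $[s]\ne[p]$. Hence $D(s,p)\le I(s)+I(p)\le X$. The total weight of escaping items is at most
$$1+\omega|E|+D(s,p)\le\omega n+D(s,p).$$

*Case 1: $s$ and $p$ have different rows.* Some experiment hits, so the hitting weight is at least $\omega$. We can take the price to be $n+X/n$. The prices at hits of this case sum to at most $n^2+X$.

*Case 2: $s$ and $p$ have equal rows.* By Lemma 1 and the distinguisher bound, some word of $W_B(p)$ hits. We take the price to be $\omega n+D(s,p)$. At a hit, the piece is added to $E$, so $s$ and $p$ have different rows from then on.

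States of $K$ have distinct rows, so in this case $s\notin K$. Every word counted by $D(s,p)$ leads from $s$ into $K\cup\{\bot\}$, and so is irreversible at $s$. It is either irreversible at $p$ as well, or it leads from $s$ into $[p]$. Therefore
$$D(s,p)\le\min\{I(s),I(p)\}+\big|\{w\in W_B(s): s\cdot w\in[p]\}\big|.\tag{1}$$
We show that each term of (1) sums to at most $X$ over the hits of Case 2.

For the first term, form a multigraph on $Q$ with an edge $\{s,p\}$ for each such hit. Suppose it has a cycle, and consider the moment just after the earliest hit on that cycle. The ends of that edge now have different rows. The ends of every other edge have equal rows at a later time, and hence also now. This contradicts transitivity, so the multigraph is a forest. Root each tree and charge each edge to its child end. The minima then sum to at most $\sum_q I(q)\le X$.

For the second term, note that $[p]\subseteq K$ at the time of the hit. The row of $s$ already differs from that of every other state of $[p]$, and after the hit it differs from that of $p$ too. So no pair $(s,[p])$ occurs twice. For fixed $s$, the sets in (1) are therefore disjoint sets of irreversible windows. Their sizes sum to at most $I(s)$.

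The prices at hits of Case 2 thus sum to at most $n^2\lceil T^{1/3}\rceil+2X$.

**Total.** Applying (★) and adding all contributions gives
$$\mathbb E[T]\le 6X+O(n^3)+n^2\,\mathbb E[T^{1/3}].$$
The AM–GM inequality gives $n^2T^{1/3}\le(T+2n^3)/3$. Rearranging proves the lemma. ∎

### 4.6 Putting It All Together

**Theorem 8.** *Let $M\in\mathcal M_B$ have $n$ states. In particular, $M$ may be any deterministic callback typestate with observable quiescence and distinguisher bound $B$. Given $B$ and $\delta\in(0,1/2]$, Algorithm 1 returns a machine equivalent to $M$ with probability at least $1-\delta$. Its expected number of membership queries is*
$$O\big(X(M)+kn^2+n^3+n^2\log(k^B/\delta)\big).$$
*Its expected running time and total query length are polynomial in $n$, $k^B$ and $1/\delta$.*

*Proof.* Correctness is Lemma 5. We count the queries by their purpose.

*Rows.* Building the hypotheses needs the outputs and rows of the words in $S$ and of their one-letter extensions. There are $O(kn)$ such words and fewer than $n$ experiments. Outside refinements, only $O(n)$ other words have their rows computed. With caching, this costs $O(kn^2)$ queries. The single checks in Step 1 and after probes add $O(n)$.

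*Steps 2 and 5.* A query of Step 2 without a mismatch is a word of $W_B(q_0)$. So Step 2 costs at most $X+n$ queries in total. Step 5 makes at most one loop query per round.

*Probes and sweeps.* Lemma 7 bounds the probes. A draw in Step 6 triggers a sweep of at most $|\mathit{Out}|$ queries with probability $1/(|\mathit{Out}|+1)$. Its expected sweep cost is thus at most its probability of producing a probe. So all sweeps together cost at most $\mathbb E[T]$ in expectation.

*Refinements.* A new experiment has length at most $B$, or is one letter longer than an earlier one. So all pieces and loops have length at most $B+n$. The number of pieces in a tail is dominated by a geometric variable of mean $k^B+\omega n$. Together with the first paragraph of the proof of Lemma 7, this bounds every fixed moment of $T$, and of the total length of loops and tails, by a polynomial in $n$, $k^B$ and $1/\delta$. By Lemma 2 and Jensen's inequality, the fewer than $n$ refinements cost $O(n^2\log(nk^B/\delta))$ queries in expectation.

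These terms add up to the stated bound. Each word of $S\cup P$ consists of at most $n$ single letters and at most $2n$ sequences of loops. The same moment bounds therefore give the claims about length and time. ∎

**Remark.** Breadth-first search, which identifies each state by its answers to all words of length $B$, uses at most $(nk+1)k^B$ queries. Alternating its queries with those of Algorithm 1 achieves the smaller of the two bounds, up to a factor of two.

With a state bound, which is Assumption 2 of [9], errors can be ruled out.

**Theorem 9.** *There is a randomized learner that, given $B$ and $N\ge n$, learns every $M\in\mathcal M_B$ with zero error. It makes $O(X(M)+kn^2+n^2NB\log k)$ queries in expectation. Its queries may have exponential length.*

*Proof.* We change only the loop test. Its $m=|\mathit{In}|\ge1$ loops act as maps on $Q\cup\{\bot\}$, which we pad to $N'=N+1$ points. We want a sequence $\sigma$ of indices with the following property. For any $m$ maps on $N'$ points and any starting point, $\sigma$ ends at a point at which each map was applied along the way.

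Take a random sequence of $2R$ blocks, each of length $N'$. From any point, a block reaches a terminal component with probability at least $m^{-N'}$. Inside a terminal component, a block uses any given edge of it with probability at least $m^{-N'}$. So the property fails for fixed maps and starting point with probability at most $(1+N'm)\exp(-Rm^{-N'})$.

There are $(N')^{N'm+1}$ choices of maps and starting point. By a union bound, some $\sigma$ works with $R=O(m^{N'+1}N'\log N')$. It can be found by exhaustive search, and $\log|\sigma|=O(NB\log k)$.

Run the loops in the order $\sigma$, and let $v$ be the whole query. If there is no mismatch, then every loop has been run from $\langle v\rangle$ with the predicted outputs. Hence all tables are right. The count in Theorem 8 is unchanged, except that refinements now cost $O(n^2NB\log k)$. ∎

## 5 Lower Bounds

We now compare Algorithm 1 with arbitrary correct learners, including learners tailored to one target. The constructions use combination locks, in the tradition of Moore [8] and Vasilevskii [14].

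### 5.1 A Lower Bound for Every Target

A query *meets* the window $(q,x)$ if its run in $M$ visits $q$ and then reads the letters of $x$ in order, with only quiet steps inserted. It meets an initial window if this happens from the start of the run. Let $\rho(M)$ be the largest number of critical windows met by one query. Let $h$ be the largest number of components of $Q$ visited by a run.

A run has at most $h$ steps that leave a component. So, ignoring quiet steps, the irreversible windows it meets start at no more than $(B+1)h$ positions. From one position it meets at most one window without a quiet step, and at most $B+1$ windows that end in one. The same count applies to initial windows. Hence
$$\rho(M)\le(B+2)\big((B+1)h+1\big),$$
and $\rho(M)\le(B+1)h+1$ if $M$ never outputs $\mathsf{quiet}$.

**Theorem 10.** *A learner that is $\delta$-correct on $\mathcal M_B$ makes at least $(1-2\delta)X(M)/\rho(M)$ queries in expectation on every $M\in\mathcal M_B$. For plain $M$, correctness on the plain members of $\mathcal M_B$ suffices.*

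*Proof.* Call a window *maximal* if it is initial or has length $B+1$. Any other critical window ends with a reserved output. It can be extended backwards, along a path of moves from $q_0$, to a maximal window. A query that meets the extension meets the original. It therefore suffices to show that each maximal window is met with probability at least $1-2\delta$.

A maximal window consists of an *entry* into a state $p_0$, followed by a word $w=w_1\cdots w_\ell\in W_B(p_0)$. The entry is either the start of the run or a move. In the latter case $\ell=B$. Put $p_j=p_0\cdot w_1\cdots w_j$.

We obtain $M'$ by installing a *lock* on this window. Add copies $p'_0,\dots,p'_{\ell-1}$ of $p_0,\dots,p_{\ell-1}$, and redirect the entry to $p'_0$. Each copy has the outputs and successors of its original, with three exceptions:

- A quiet step stays at the copy.
- For $j<\ell-1$, the input $w_{j+1}$ leads from $p'_j$ to $p'_{j+1}$.
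- At $p'_{\ell-1}$, the input $w_\ell$ outputs a fresh symbol $\star$ and leads to $q_0$.

The shortest word that produces $\star$ from $p'_j$ has length $\ell-j\le B$. No original state can take the altered step within $B$ inputs. So the copies are distinguished from each other and from the originals, and the originals keep their outputs on words of length at most $B$. After unreachable states are deleted, $M'\in\mathcal M_B$. It is plain if $M$ is, and it is not equivalent to $M$.

The two machines agree on every query that does not meet the window. Run the learner on both with the same random choices. If the window is never met in the execution on $M$, the executions coincide, and at least one of them fails. This has probability at most $2\delta$. ∎

Let $\mathrm{OPT}(M)$ be the infimum of the expected number of queries on $M$, over all learners that are $\tfrac14$-correct on $\mathcal M_B$. Theorem 10 gives $X(M)\le2\rho(M)\,\mathrm{OPT}(M)$.

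**Corollary 11.** *For constant $\delta$, the expected number of queries of Algorithm 1 on every $M\in\mathcal M_B$ is*
$$O\big(B^2h\cdot\mathrm{OPT}(M)+kn^2+n^3+n^2B\log k\big).$$
*If $M$ never outputs $\mathsf{quiet}$, the factor $B^2h$ improves to $Bh$.*

### 5.2 Callins Without Return Values

The lock above may give a callin a new return value, which a typestate cannot express. For windows that end in a refusal, this can be avoided. Let $R(M)$ be the number of maximal windows that end in $\mathsf{err}$.

**Theorem 12.** *Let $M\in\mathcal M_B$ be a typestate. Suppose a learner is $\delta$-correct on the typestates in $\mathcal M_B$ over the callbacks of $M$ and one further callback. Then it makes at least $(1-2\delta)\big(R(M)-n(nk+1)\big)$ queries on $M$ in expectation.*

*Proof.* Take a maximal window that ends in $\mathsf{err}$, and change the last step of its lock. The callin $w_\ell$ is now accepted and leads to a new state $f$. This state refuses all callins and has a self-loop that delivers the further callback $\star$. The result is a typestate.

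The shortest words producing $\star$ have length $1$ from $f$ and $\ell-j+1$ from $p'_j$. As before, the originals keep their outputs on words of length at most $B$. So the distinguisher bound can fail only if $\ell=B$ and $p'_0$ agrees with an original state on all such words.

When $\ell=B$, the word $w$ is the only member of $W_B(p_0)$ on which $p'_0$ differs from $p_0$. For a fixed entry, the bound therefore fails for at most $n$ choices of $w$. There are at most $nk+1$ entries. As in Theorem 10, each remaining window is met with probability at least $1-2\delta$. A query meets at most one maximal window that ends in $\mathsf{err}$. ∎

**Remark.** Consider the one-state typestate that accepts $c$ callins and refuses $c$ others. Here $k=2c+1$ and $R(M)\ge c^{B+1}$. For fixed $B$ it requires $\Omega(k^{B+1})$ queries. This is why the exponent in the main theorem of [9] must be read as $B+1$.

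### 5.3 The Factor $h$ Is Necessary

A set of queries is a *complete test suite* for $M$ if every member of $\mathcal M_B$ that answers it as $M$ does is equivalent to $M$. Its size bounds $\mathrm{OPT}(M)$ from above. Indeed, a learner can run the suite first and fall back on breadth-first search if an answer differs.

**Theorem 13.** *Let $B,d\ge1$, $m=d(B+2)+1$, $k>m$ and $Z=mk^{B+1}$. There is a family of plain machines in $\mathcal M_B$, each with $n\le2dm$ and $h\le d+2$, such that:*

- *(a) each member has a complete test suite of at most $2Z$ queries;*
- *(b) every learner that is $\tfrac14$-correct on the plain members of $\mathcal M_B$ makes at least $dZ/32$ queries in expectation on some member.*

*Proof.* A member is given by *secrets* $(i_j,x_j)\in\{1,\dots,m\}\times\Sigma^{B+1}$, one for each *stage* $j=1,\dots,d$. It has hubs $g_1,\dots,g_d$, states $c_{j,i}$ for $j\le d$ and $i\le m$, and a sink $z$. Each of these states outputs its own name on every input. The initial state is $g_1$.

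Fix distinct inputs $a_1,\dots,a_m$. From $g_j$, the input $a_i$ leads to $c_{j,i}$, and all other inputs lead to $g_1$. Call $c_{j,i_j}$ the *holder* of stage $j$. From $c_{j,i}$, every input leads to the non-holder $c_{j',i}$ with the largest $j'<j$, or to $z$ if there is none. So for each $i$, the non-holders $c_{j,i}$ form a *column* that descends to $z$.

Finally, install a lock on the window $x_j$ at the holder of stage $j$. Its last step outputs a fresh symbol $\star_j$ and leads to $g_{j+1}$, where $g_{d+1}=g_1$.

Named states differ on a single input. Each lock state is identified by the symbol $\star_j$ that it can produce within $B$ steps, and by its distance to that symbol. So the machine is in $\mathcal M_B$. It has $1+d+dm+dB\le2dm$ states. The hubs, holders and lock states form one component of $m-1$ states. A run that leaves this component descends a column, so $h\le d+2$.

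**Part (a).** Fix an access word $u_q$ for each state $q$, with $u_{g_1}=\epsilon$. For every $x\in\Sigma^{B+1}$, the suite contains:

- $u_qx$, when $q$ is $z$ or lies in the large component;
- $u_qx^d$, when $q$ is the top of a nonempty column.

This is at most $2Z$ queries. Suppose $M'\in\mathcal M_B$ passes them. We find, for each $q$, a state $\psi(q)$ of $M'$ that agrees with $q$ on all words of length $B+1$. For states of the first kind, take the state reached by $u_q$.

Now let $p_0,p_1,\dots$ be a column, listed from the top. Suppose that after $u_{p_0}$, all words of length $\ell$ lead $M'$ to a single state $\psi(p_\ell)$. This holds for $\ell=0$. As $x$ varies, letters $\ell+1,\dots,\ell+B+1$ of $x^d$ range over all of $\Sigma^{B+1}$. So $\psi(p_\ell)$ agrees with $p_\ell$ on these words. Its successors then agree with each other on all words of length $B$, so they coincide. This continues the induction.

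For all $q$ and $a$, the states $\psi(q)\cdot a$ and $\psi(q\cdot a)$ agree on all words of length $B$, so they are equal. Since $\psi(g_1)$ is the initial state, $M'$ is equivalent to the given member.

**Part (b).** Choose the secrets independently and uniformly. When a run moves from $g_j$ to $c_{j,i}$, it makes an *attempt* at stage $j$. The attempt consists of $i$ and the next $B+1$ inputs. It succeeds if it equals the secret, and it fails if it differs or the query ends too early. After a failure the run never returns to a hub. So each query contains at most one failed attempt.

Fix the learner's random choices and all secrets except that of stage $j$. Until the first success at stage $j$, the outputs seen do not depend on that secret. The attempts at stage $j$ therefore follow a fixed list until one succeeds. One of the first $\lfloor Z/4\rfloor$ succeeds with probability at most $1/4$.

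The learner must see $\star_d$ with probability at least $1/2$. This follows by comparing, as in Theorem 10, with the machine in which $\star_d$ is replaced by a fresh symbol. Seeing $\star_d$ requires a success at every stage. So each stage has at least $\lfloor Z/4\rfloor\ge Z/8$ failed attempts with probability at least $1/4$. Summing over the stages gives at least $dZ/32$ queries in expectation. Some choice of secrets attains this average. ∎

On this family, every correct learner loses a factor of at least $d/64=\Omega(h)$ against the smallest complete test suite of some member. The number of states does not depend on $k$. So for large $k$, an additive term like that of Corollary 11 cannot absorb the loss. The family also requires $nk^{B+1}/64$ queries, which confirms that the worst-case order cannot be lowered.

## 6 Related Work

The distinguisher bound appears in classical automata theory as the degree of distinguishability [11]. Radhakrishna et al. [9] used it to implement equivalence queries for typestates. The closest later work is by Kruger, Garhewal and Vaandrager [6]. Their bounded-lookahead version of $L^\#$ learns Mealy machines under the same promise without equivalence queries, and they bound its complexity from above and below. We know of no earlier bound in terms of irreversible windows, or of an earlier competitive analysis of this problem.

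With an equivalence oracle, $O(kn^2+n\log\ell)$ membership queries suffice, where $\ell$ bounds the length of counterexamples [10, 12]. That bound excludes the cost of conformance testing, which ours includes. Vaandrager and Melse [13] study complete testing under a different promise, which limits the distance of all states from a given set of access words.

Hungar, Niese and Steffen [5] exploit prefix closure. Kruger, Junges and Rot [7] prove that tests can be truncated at a persistent error without losing completeness. Our windows incorporate this truncation. Section 2 shows that it can leave exponentially many tests when $X$ is polynomial.

Combining tests in one run is standard for checking sequences [3, 15] and for learning without resets [10], where strong connectivity is assumed. Hierons [4] minimizes resets when testing from a known specification. Our learner must discover the components, and Lemma 7 bounds the cost of misjudging them. The comparison in Theorem 13 is in the spirit of the competitive graph exploration of Deng and Papadimitriou [2].

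## 7 Conclusion

Under a distinguisher bound, a randomized learner needs only a constant number of queries per critical window in expectation, plus a polynomial overhead. For general Mealy machines and fixed $B$, this gives the optimal competitive ratio $\Theta(h)$, up to that overhead.

Three questions remain open. Can a deterministic learner achieve the same bound? How does the optimal ratio depend on $B$? And for typestates without return values, what is the exact cost of the irreversible windows that do not end in an error?
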